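\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LP}{\mathrm{LP}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Limits of exact two-point bounds]{Limits of exact two-point bounds\\ for packings in hemispheres and balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the two-point semidefinite programming bound of Bachoc and Vallentin for codes with minimal angle $\pi/3$ on the hemisphere in $\R^{24}$ is larger than $154144$ in every degree. So this bound, which is sharp in dimension $8$, cannot prove Musin's conjecture that the $144855$ points coming from the Leech lattice are optimal. This answers a question of Dostert, de Laat, and Moustrou, and shows that their numerical bound $158611$ cannot be lowered by as much as three percent by raising the degree. We also express the Lov\'asz $\vartheta$-number for packing unit spheres into a sphere of radius $2\le R<(3+\sqrt{17})/2$ in terms of the Delsarte bound. This gives an example, eight discs in a disc, where the $\vartheta$-number is sharp but no polynomial kernel attains it.
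\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask how far two-point semidefinite programming bounds can go for packings in a container. Our main example is the \emph{one-sided kissing number} $B(n)$, the largest number of points on a closed hemisphere of $S^{n-1}$ with pairwise inner products at most $1/2$. The minimal vectors of $\mathsf E_8$ and of the Leech lattice give $B(8)\ge183$ and $B(24)\ge144855$, and Musin \cite{Musin} conjectured that both are equalities.

Bachoc and Vallentin \cite{BV} proved $B(8)=183$ with their semidefinite programming bound for spherical caps. Dostert, de Laat, and Moustrou \cite{DLM} then rounded a numerical solution to an exact one of value $183$, and deduced that the optimal code is unique. In \cite[Section~4.1]{DLM} they ask whether the same approach can work in dimension $24$, where their best numerical bound is $158611$, in degree $13$. On the full sphere, linear programming is sharp in both dimensions \cite{Lev79,OS}, with a polynomial of higher degree in dimension $24$. One could therefore hope that degree $13$ is just too small.

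We show that no degree suffices: the bound is always larger than $154144$; see Theorem~\ref{thm:main}. More than two thirds of the gap between $144855$ and $158611$ is thus inherent in the method. To our knowledge, the best earlier lower bound on the value of this program was the size of the Leech configuration itself. Our result does not disprove Musin's conjecture, and it does not apply to bounds that use triples of codewords.

\medskip

The proof is an explicit solution of the dual program from \cite[Section~3]{BV} that is feasible in all degrees at once. It imitates a code with $119200$ points on the equator, about $34944$ points at height $1/\sqrt{10}$, and the pole. Its distance distributions are three quadrature rules of degree $9$, and they can be checked without a solver. The equator alone would not be enough, since there the bound is the Delsarte bound in dimension $23$, which is below $130000$ \cite{OS}.

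The use of quadrature rules as dual solutions goes back to the work of Levenshtein \cite{Lev92} and of Boyvalenkov, Danev, and Bumova \cite{BDB} on the sphere. For Euclidean sphere packing, dual solutions are used to show the limits of linear programming in \cite{CT,Li,CDV}. In our setting the positivity conditions are matrix valued, so several rules have to be fitted together.

\medskip

The other two-point bound in \cite{DLM} concerns unit spheres in a sphere of radius $R$. Six sharp cases and families are given there, all with $R\le3$. In Section~\ref{sec:balls} we show that for $2\le R<(3+\sqrt{17})/2\approx3.56$ the $\vartheta$-number is sharp exactly when the Delsarte bound for an associated spherical code is sharp. The geometric step is radial projection, which is classical; see \cite{BM} and \cite[Example~1]{BV} for its analogue in caps. We then show that in this range the semidefinite programs of \cite{DLM} are never sharp once $R>3$, although the $\vartheta$-number can be. In such a case there is no sharp solution to round to, over any field.

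\section{Lower bounds for the two-point bound}

\subsection{The $\vartheta$-number}

Let $G$ be a graph on a compact set $V$, with independence number $\alpha(G)$. Call a pair $(M,K)$ \emph{feasible} if $K$ is a continuous positive definite kernel on $V$ such that
\begin{equation}\label{eq:theta}
\begin{aligned}
K(x,x)&\le M-1&&\text{for all }x\in V,\\
K(x,y)&\le-1&&\text{for all distinct nonadjacent }x,y\in V.
\end{aligned}
\end{equation}
As in \cite{DLM}, $\vartheta(G)$ is the infimum of $M$ over the feasible pairs. For an independent set $C$ we have
\begin{equation}\label{eq:sum}
0\le\sum_{x,y\in C}K(x,y)\le|C|\,(M-|C|),
\end{equation}
so $\alpha(G)\le\vartheta(G)$. The semidefinite programs for caps and balls in \cite{BV} and \cite[Section~2.2.1]{DLM} restrict $K$ to be a polynomial of bounded degree in three invariants of the pair $(x,y)$. A lower bound on $\vartheta(G)$ therefore holds for all of these programs.

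For $V\subseteq S^{n-1}$ and an angle $0<\theta\le\pi$, let $G(V,\theta)$ be the graph in which distinct $x,y\in V$ are adjacent when $x\cdot y>\cos\theta$. The number $\LP(n,\theta)=\vartheta(G(S^{n-1},\theta))$ is the Delsarte linear programming bound \cite{DGS}; see \cite[Section~2.2.1]{DLM}.

\subsection{Dual solutions supported on layers}

Let $n\ge4$ and fix $e\in S^{n-1}$. We identify $S^{n-2}$ with the unit sphere of $e^\perp$, and $O(n-1)$ with the stabilizer of $e$. The \emph{layer} at height $u_i$ consists of the points
\[
x_i(\xi)=u_ie+\sqrt{1-u_i^2}\,\xi,\qquad\xi\in S^{n-2}.
\]
For heights in $(-1,1)$ we have $x_i(\xi)\cdot x_j(\eta)\le\cos\theta$ if and only if $\xi\cdot\eta\le s_{ij}$, where
\[
s_{ij}=\frac{\cos\theta-u_iu_j}{\sqrt{(1-u_i^2)(1-u_j^2)}}.
\]

Let $P_k$ be the Gegenbauer polynomial of degree $k$ for $S^{n-2}$, with $P_k(1)=1$. We use Schoenberg's theorem \cite{Sch}: if $g$ is continuous and $g(\xi\cdot\eta)$ is a positive definite kernel on $S^{n-2}$, then $g=\sum_kg_kP_k$ with all $g_k\ge0$, and the series converges uniformly. The next proposition is weak duality in the form we need.

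\begin{proposition}\label{prop:dual}
Let $V\subseteq S^{n-1}$ be closed and $O(n-1)$-invariant, and suppose it contains the layers at heights $u_0,\dots,u_m\in(-1,1)$. Let $N_0,\dots,N_m\ge1$ be real numbers, and let $\nu_{ij}=\nu_{ji}$ be probability measures on $[-1,1]$ such that
\begin{itemize}
\item[(i)] $\nu_{ii}-\delta_1/N_i$ is a nonnegative measure supported in $[-1,s_{ii}]$, and for $i\ne j$ the measure $\nu_{ij}$ is supported in $[-1,s_{ij}]$;
\item[(ii)] the matrix $A_k=\big(\int P_k\,d\nu_{ij}\big)_{i,j}$ is positive semidefinite for every $k\ge1$.
\end{itemize}
Then $\vartheta(G(V,\theta))\ge\sum_iN_i$. If moreover $e\in V$ and $u_i\le\cos\theta$ for all $i$, then $\vartheta(G(V,\theta))\ge1+\sum_iN_i$.
\end{proposition}

\begin{proof}
Let $(M,K)$ be feasible. By averaging we may assume that $K$ is $O(n-1)$-invariant. Then $K(x_i(\xi),x_j(\eta))=K_{ij}(\xi\cdot\eta)$ for continuous functions $K_{ij}=K_{ji}$. For every real vector $c$, the function $\sum_{i,j}c_ic_jK_{ij}$ defines a positive definite kernel on $S^{n-2}$. Schoenberg's theorem and polarization give uniformly convergent expansions
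\[
K_{ij}=\sum_{k\ge0}(F_k)_{ij}P_k,\qquad F_k\succeq0.
\]
Put $D=\mathrm{diag}(N_0,\dots,N_m)$ and $N=\sum_iN_i$. The matrix $A_0$ is the all-ones matrix, so by (ii),
\[
S:=\sum_{i,j}N_iN_j\int K_{ij}\,d\nu_{ij}=\sum_{k\ge0}\mathrm{tr}(F_kDA_kD)\ge0.
\]
The measures $N_iN_j\nu_{ij}$ have total mass $N^2$. By (i), a part of mass $N$ corresponds to pairs of equal points, and the rest to distinct nonadjacent pairs. Hence $S\le N(M-1)-(N^2-N)=N(M-N)$, which gives $M\ge N$.

For the last claim, add an index $*$ with $u_*=1$, $N_*=1$, and $\nu_{*j}=\delta_1$ for all $j$. The functions $K_{*j}$ are constant, so row and column $*$ of $F_k$ vanish for $k\ge1$. Thus $S\ge0$ still holds. The upper bound on $S$ holds with $N+1$ in place of $N$, because $K_{**}\le M-1$ and $K_{*j}\le-1$ for $j\ne*$.
\end{proof}

\section{The quadrature construction}\label{sec:construction}

In this section $n=24$ and $\theta=\pi/3$. We use the heights $u_0=0$ and $u_1=1/\sqrt{10}$, for which
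\[
s_{00}=\tfrac12,\qquad s_{01}=\sqrt{5/18},\qquad s_{11}=\tfrac49.
\]
The polynomials $P_k$ are given by $P_0=1$, $P_1(s)=s$, and
\begin{equation}\label{eq:rec}
(k+21)P_{k+1}(s)=(2k+21)\,sP_k(s)-kP_{k-1}(s).
\end{equation}
They are orthogonal for the distribution $\omega$ of one coordinate of a uniform point on $S^{22}$. Writing $z=s^2$ and $I(p)=\int p(s^2)\,d\omega(s)$, we have
\[
I(1)=1,\quad I(z)=\tfrac1{23},\quad I(z^2)=\tfrac3{575},\quad I(z^3)=\tfrac1{1035},\quad I(z^4)=\tfrac7{30015}.
\]

We choose all three measures to agree with $\omega$ on polynomials of degree at most $9$, so that $A_1=\dots=A_9=0$. We take $\nu_{01}$ and $\nu_{11}$ to be even, so that for odd $k$ only one entry of $A_k$ can be nonzero. The remaining freedom is spent on the degrees $10$, $13$, and $14$, where positivity is most delicate.

\subsection{The three measures}

Given $r$ distinct nodes, there is a unique choice of weights that reproduces a given linear functional on the polynomials of degree less than $r$. The weight of a node is the value of the functional on its Lagrange polynomial. Let $p$ be the monic polynomial of degree $r$ vanishing at the nodes. If the functional vanishes on $z^jp$ for $0\le j<l$, then division by $p$ shows that this \emph{interpolatory rule} is exact in all degrees less than $r+l$.

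We describe an even measure by the distribution of $z=s^2$. The measures below are defined exactly, and the weights printed with six decimals are correct to within $10^{-6}$.

\medskip
\noindent\emph{The upper layer.} Let $\nu_{11}$ be the even measure given by the interpolatory rule for $I$ on the following nodes:
\[
\begin{array}{c|cccc}
z&0&59/1827&16/81&1\\\hline
\text{weight}&0.244480&0.640327&0.115135&1891/33039500
\end{array}
\]
For $j=1,2,3$ the numbers $46575\,I\big(z^j(z-\frac{16}{81})\big)$ are $-157$, $-3$, $\frac{515}{261}$. With $a=\frac{59}{1827}$ this gives
\[
46575\,I\Big(z(z-a)(z-1)\big(z-\tfrac{16}{81}\big)\Big)=\tfrac{515}{261}+3(1+a)-157a=0.
\]
So the rule is exact up to degree $4$ in $z$. Half of the last weight lies at $s=1$, and accordingly we set
\[
N_1=\frac{66079000}{1891}=34943.9\ldots.
\]

\medskip
\noindent\emph{Between the layers.} Let $z_1\approx0.00163326$ and $z_2\approx0.07285331$ be the roots of $q(z)=42021z^2-3130z+5$. Let $\nu_{01}$ be the even measure given by the interpolatory rule for $I$ on these nodes:
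\[
\begin{array}{c|ccc}
z&z_1&z_2&5/18\\\hline
\text{weight}&0.519122&0.443806&0.037072
\end{array}
\]
For $j=0,1,2,3$ the numbers $10350\,I\big(z^j(\frac5{18}-z)\big)$ are $2425$, $71$, $5$, $\frac{95}{261}$. We have
\[
42021\cdot5-3130\cdot71+5\cdot2425=0,\qquad42021\cdot\tfrac{95}{261}-3130\cdot5+5\cdot71=0.
\]
Thus $I$ vanishes on $(\frac5{18}-z)q$ and on $z(\frac5{18}-z)q$, and this rule too is exact up to degree $4$ in $z$.

\medskip
\noindent\emph{The equator.} Set $N_0=119200$. Let $\nu_{00}$ be the sum of $\delta_1/N_0$ and the interpolatory rule, now in the variable $s$, for the functional $p\mapsto\int p\,d\omega-p(1)/N_0$ on the following ten rational nodes:
\[
\begin{array}{c|ccccc}
s&-1&-0.54&-0.5&-0.4&-0.25\\\hline
\text{weight}&6.1023\cdot10^{-6}&0.006317&0.013678&0.012222&0.230460
\end{array}
\]
\[
\begin{array}{c|ccccc}
s&-0.01&0&0.24&0.25&0.5\\\hline
\text{weight}&0.189543&0.272859&0.077617&0.170501&0.026788
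\end{array}
\]
The weight at $-1$ is correct to within $10^{-10}$. By construction $\nu_{00}$ agrees with $\omega$ up to degree $9$.

\medskip
All weights are positive, and all nodes other than $s=1$ lie in the required intervals. This proves the following.

\begin{lemma}\label{lem:low}
The measures $\nu_{00},\nu_{01},\nu_{11}$ are probability measures satisfying condition \textup{(i)} of Proposition~\ref{prop:dual}, and $A_k=0$ for $1\le k\le9$.
\end{lemma}

\subsection{Checking positivity}

Write
\[
10^6A_k=\begin{pmatrix}a_k&b_k\\b_k&c_k\end{pmatrix}.
\]
For odd $k$ we have $b_k=c_k=0$.

\begin{lemma}\label{lem:mid}
The matrix $A_k$ is positive semidefinite for $10\le k\le23$.
\end{lemma}

\begin{proof}
Evaluating \eqref{eq:rec} at the nodes and summing with the weights gives the following values, each correct to within $0.01$.
\[
\begin{array}{rrrr@{\qquad\qquad}rr}
\toprule
k&a_k&b_k&c_k&k&a_k\\
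\midrule
10&5.97&-24.59&108.31&11&5.81\\
12&30.83&23.49&35.05&13&0.08\\
14&2.72&-12.66&62.50&15&3.09\\
16&20.27&4.57&57.77&17&2.16\\
18&12.32&-0.99&55.88&19&2.26\\
20&15.16&0.00&58.09&21&2.29\\
22&14.31&0.12&56.85&23&2.31\\
\bottomrule
\end{array}
\]
The printed weights are accurate enough to reproduce the table, because for these $k$ we have $|P_k|<4.5\cdot10^{-4}$ at every node other than $\pm1$.

All $a_k$ are positive, which settles the odd degrees. For the even degrees,
\begin{gather*}
a_{10}c_{10}>645>606>b_{10}^2,\qquad a_{12}c_{12}>1079>553>b_{12}^2,\\
a_{14}c_{14}>169>161>b_{14}^2,
\end{gather*}
and $\min(a_k,c_k)>|b_k|$ for $k=16,18,20,22$.
\end{proof}

In all higher degrees the atoms at $\pm1$ dominate.

\begin{lemma}\label{lem:high}
The matrix $A_k$ is positive semidefinite for $k\ge24$.
\end{lemma}

\begin{proof}
Let $\tau$ be one coordinate of a uniform point on $S^{21}$. Laplace's integral representation \cite{Mul} reads $P_k(s)=\mathbb E\,(s+i\tau\sqrt{1-s^2})^k$. For $k\ge24$ and $|s|\le1$ it gives $|P_k(s)|\le U(s^2)$, where
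\[
U(z)=\mathbb E\,\big(z+(1-z)\tau^2\big)^{12}=\sum_{j=0}^{12}\binom{12}jz^{12-j}(1-z)^j\prod_{l=0}^{j-1}\frac{2l+1}{2l+22}.
\]
The function $U$ is increasing on $[0,1]$, and
\[
10^6\,U(1/13)<0.61,\qquad10^6\,U(3/10)<15.
\]

Every node other than $\pm1$ satisfies $s^2\le3/10$. The nodes with $1/13<s^2\le3/10$ have total weight less than $0.06$ in each of $\nu_{00}$ and $\nu_{01}$, and less than $0.12$ in $\nu_{11}$. So in absolute value the nodes other than $\pm1$ contribute at most $0.61+0.06\cdot15=1.51$ to each of $a_k$ and $b_k$, and at most $2.41$ to $c_k$. The atoms of $10^6\nu_{00}$ at $1$ and $-1$ have masses $8.389\ldots$ and $6.102\ldots$. For odd $k$ we obtain
\[
a_k\ge8.38-6.11-1.51>0.
\]
For even $k$ we obtain $a_k\ge14.49-1.51$, $c_k\ge57.23-2.41$, and $|b_k|\le1.51$.
\end{proof}

\section{Applications}

\subsection{Codes in the hemisphere}

Let $H=\{x\in S^{23}:x\cdot e\ge0\}$. It is observed in \cite[Section~2.2.2]{DLM} that a two-point bound can be improved by fixing one codeword. If the pole is assumed to be a codeword, as it is in the Leech configuration, the other codewords lie in $H'=\{x\in S^{23}:0\le x\cdot e\le1/2\}$. Our solution covers this variant as well.

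\begin{theorem}\label{thm:main}
We have
\[
\vartheta(G(H,\pi/3))>154144\qquad\text{and}\qquad1+\vartheta(G(H',\pi/3))>154144.
\]
In particular, the two-point semidefinite programming bound for $B(24)$ is larger than $154144$ in every degree.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:low}, \ref{lem:mid}, and~\ref{lem:high}, the data of Section~\ref{sec:construction} satisfy both conditions of Proposition~\ref{prop:dual}. Both heights lie in $[0,1/2]$. Hence both quantities are at least
\[
1+N_0+N_1=119201+\frac{66079000}{1891}>154144.\qedhere
\]
\end{proof}

The exact value of $\vartheta(G(H,\pi/3))$ remains unknown. The numerical computation in \cite{DLM} puts it less than three percent above our lower bound.

\subsection{Unit spheres in a larger sphere}\label{sec:balls}

Let $n\ge2$ and $R\ge2$, and put $\rho=R-1$. Packings of unit spheres in a sphere of radius $R$ are the independent sets of the graph $G_{n,R}$ on $\{x\in\R^n:\|x\|\le\rho\}$, where distinct points are adjacent if their distance is less than $2$. Set
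\[
\theta=2\arcsin(1/\rho),\qquad r_0=\max(0,\rho-4/\rho),\qquad R_*=\frac{3+\sqrt{17}}2.
\]
The boundary sphere induces a copy of $G(S^{n-1},\theta)$, whose independence number we denote by $A(n,\theta)$. Note that $r_0<1$ if and only if $R<R_*$.

\begin{lemma}\label{lem:proj}
If $x,y\ne0$ have norms in $[r_0,\rho]$ and $\|x-y\|\ge2$, then the angle between $x$ and $y$ is at least $\theta$.
\end{lemma}

\begin{proof}
The function $h(u,v)=u^2+v^2-2uv\cos\theta=(u-v)^2+4uv/\rho^2$ is convex. It is at most $4$ at the four corners of $[r_0,\rho]^2$, and hence on the whole square. An angle less than $\theta$ would give $\|x-y\|^2<h(\|x\|,\|y\|)\le4$.
\end{proof}

\begin{theorem}\label{thm:balls}
Let $n\ge2$ and $2\le R<R_*$. Put $\varepsilon=0$ if $R<3$, and $\varepsilon=1$ otherwise. Then
\[
\alpha(G_{n,R})=A(n,\theta)+\varepsilon\qquad\text{and}\qquad\vartheta(G_{n,R})=\LP(n,\theta)+\varepsilon.
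\]
\end{theorem}

\begin{proof}
A code on the boundary is a packing, and for $R\ge3$ the origin can be added to it. Conversely, a packing has at most one point of norm at most $r_0$, and by Lemma~\ref{lem:proj} its other points project to a code with minimal angle at least $\theta$. For $R<3$ we have $r_0=0$, and the origin is adjacent to every other vertex. This proves the first formula.

For the second, let $(M,f)$ be feasible for $G(S^{n-1},\theta)$, and write $\hat x=x/\|x\|$.

Suppose $R<3$. Put $\chi_x=\min(1,\|x\|/(2-\rho))$ and $K(x,y)=\chi_x\chi_yf(\hat x,\hat y)$, extended by zero when $x$ or $y$ is the origin. This kernel is continuous and positive definite. Two distinct nonadjacent points both have norm at least $2-\rho$, so $(M,K)$ is feasible by Lemma~\ref{lem:proj}. Thus $\vartheta(G_{n,R})\le\LP(n,\theta)$. Restricting kernels to the boundary gives the reverse inequality.

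Now suppose $R\ge3$. Choose a continuous function $\chi_x\in[0,1]$ that is $0$ for $\|x\|\le r_0$ and $1$ for $\|x\|\ge1$, and define
\[
L(x,y)=(1-\chi_x)(1-\chi_y)+\chi_x\chi_y\frac{f(\hat x,\hat y)+1}M.
\]
Then $L(x,x)\le1$. If $\|x-y\|\ge2$, the first term vanishes because one of the two points has norm at least $1$, and the second term is nonpositive by Lemma~\ref{lem:proj}. The kernel $K=(M+1)L-1$ is positive definite, since
\[
MK(x,y)=(M+1)\chi_x\chi_yf(\hat x,\hat y)+\big(M-(M+1)\chi_x\big)\big(M-(M+1)\chi_y\big).
\]
So $(M+1,K)$ is feasible, and $\vartheta(G_{n,R})\le\LP(n,\theta)+1$.

Finally, still for $R\ge3$, let $(M',K')$ be feasible for $G_{n,R}$. We may assume that $K'$ is $O(n)$-invariant. Then $K'(0,x)=-b$ for all $x$ on the boundary, with $b\ge1$, and $c=K'(0,0)$ satisfies $0<c\le M'-1$. The Schur complement $K'-b^2/c$ is positive definite on the boundary, and hence so is $K'-1/(M'-1)$. The kernel $((M'-1)K'-1)/M'$ is at most $-1$ on distinct nonadjacent pairs and at most $M'-2$ on the diagonal. Therefore $\LP(n,\theta)\le M'-1$.
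\end{proof}

The sharp cases in \cite[Section~4.3]{DLM} correspond to simplices, cross polytopes, the pentagon, and the hexagon. Every other code with angle at least $\pi/3$ that attains the Delsarte bound also gives a sharp case. For instance, $\LP(8,\pi/3)=240$ and $\LP(24,\pi/3)=196560$ are attained \cite{Lev79,OS}, so the $\vartheta$-number is sharp for $241$ and $196561$ spheres at $R=3$. The kernels constructed above are continuous but in general not polynomial. For $3<R<R_*$ this cannot be avoided in a sharp bound.

\begin{theorem}\label{thm:nopoly}
Let $n\ge2$, $3<R<R_*$, and $d\ge0$. Restrict \eqref{eq:theta} to kernels $K(x,y)=F(\|x\|,\|y\|,x\cdot y)$ with $F$ a real polynomial of degree at most $d$. Then the infimum of $M$ is strictly larger than $\alpha(G_{n,R})$. This applies in particular to $n=2$ and $R=1+1/\sin(\pi/7)$, where $\vartheta(G_{n,R})=\alpha(G_{n,R})=8$.
\end{theorem}

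\begin{proof}
The kernels in question lie in a finite-dimensional space, and a feasible one satisfies $|K|\le M-1$. So the infimum is attained if it is finite. Suppose it is attained with $M=\alpha(G_{n,R})$.

Take a code $C$ of size $A(n,\theta)$ on the boundary, and a point $y\in C$. Since $\rho>2$, the set $C\cup\{\lambda y\}$ is a packing for all small $\lambda>0$. It has $M$ points by Theorem~\ref{thm:balls}, so equality holds in \eqref{eq:sum}. This forces
\[
F(\lambda\rho,\rho,\lambda\rho^2)=K(\lambda y,y)=-1
\]
for all small $\lambda>0$. The left side is a polynomial in $\lambda$, so it is identically $-1$. Taking $\lambda=1$ gives $K(y,y)=-1$, which contradicts positive definiteness.

In the example, $R=3.304\ldots$ and $\theta=2\pi/7$. Let $\varphi$ denote the angle between two points of $S^1$. The function $g(\varphi)=\max(0,1-\varphi/\theta)$ is a positive multiple of the autocorrelation of an arc of length $\theta$. Its Fourier coefficients are therefore nonnegative, and its mean is $1/7$. So $(7,7g-1)$ is feasible for $G(S^1,\theta)$. Together with the regular heptagon this gives $\LP(2,\theta)=A(2,\theta)=7$, and Theorem~\ref{thm:balls} completes the proof.
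\end{proof}

\begin{thebibliography}{99}

\bibitem{BV} C.~Bachoc and F.~Vallentin. Semidefinite programming, multivariate orthogonal polynomials, and codes in spherical caps. \emph{European J. Combin.}, 30:625--637, 2009.

\bibitem{BM} A.~Barg and O.~R. Musin. Codes in spherical caps. \emph{Adv. Math. Commun.}, 1:131--149, 2007.

\bibitem{BDB} P.~G. Boyvalenkov, D.~P. Danev, and S.~P. Bumova. Upper bounds on the minimum distance of spherical codes. \emph{IEEE Trans. Inform. Theory}, 42:1576--1581, 1996.

\bibitem{CT} H.~Cohn and N.~Triantafillou. Dual linear programming bounds for sphere packing via modular forms. \emph{Math. Comp.}, 91:491--508, 2022.

\bibitem{CDV} M.~de Courcy-Ireland, M.~Dostert, and M.~Viazovska. Six-dimensional sphere packing and linear programming. arXiv:2211.09044.

\bibitem{DGS} P.~Delsarte, J.-M. Goethals, and J.~J. Seidel. Spherical codes and designs. \emph{Geom. Dedicata}, 6:363--388, 1977.

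\bibitem{DLM} M.~Dostert, D.~de Laat, and P.~Moustrou. Exact semidefinite programming bounds for packing problems. arXiv:2001.00256.

\bibitem{Lev79} V.~I. Levenshtein. On bounds for packings in $n$-dimensional Euclidean space. \emph{Soviet Math. Dokl.}, 20:417--421, 1979.

\bibitem{Lev92} V.~I. Levenshtein. Designs as maximum codes in polynomial metric spaces. \emph{Acta Appl. Math.}, 29:1--82, 1992.

\bibitem{Li} R.~Li. Dual linear programming bounds for sphere packing via discrete reductions. arXiv:2206.09876.

\bibitem{Mul} C.~M\"uller. \emph{Spherical Harmonics}. Lecture Notes in Mathematics 17. Springer, 1966.

\bibitem{Musin} O.~R. Musin. The one-sided kissing number in four dimensions. \emph{Period. Math. Hungar.}, 53:209--225, 2006.

\bibitem{OS} A.~M. Odlyzko and N.~J.~A. Sloane. New bounds on the number of unit spheres that can touch a unit sphere in $n$ dimensions. \emph{J. Combin. Theory Ser. A}, 26:210--214, 1979.

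\bibitem{Sch} I.~J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.}, 9:96--108, 1942.

\end{thebibliography}
\end{document}
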